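# Scalarised Rewards Are Minimax Optimal for All-States Utility Maximisation in Multi-Objective Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-objective Markov decision process (MOMDP), a non-linear utility function may admit no stationary policy that is optimal at every state. Under the Scalarised Expected Returns (SER) criterion, Rodriguez-Soto (2026) proved that such a policy exists when the utility is a strictly increasing transformation of an affine function. We extend this sufficient condition to an exact formula. For non-negative rewards, every discount factor and every continuous monotone utility, the worst-case all-states regret of the best stationary policy equals twice the uniform distance from the utility to that family. With unrestricted rewards, the formula holds for every continuous utility. It follows from a minimax theorem: any closed monotone guarantee that randomised, time-dependent Markov policies can provide in all finite MOMDPs is already provided by one fixed scalarisation of the rewards. For bounded rewards, the same holds as the discount factor tends to one, although the best scalarisation can be non-linear. We also determine the optimal approximation ratio for homogeneous utilities, and characterise the continuous utilities that always admit a stationary utility-optimal policy.

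**Keywords:** multi-objective Markov decision processes, utility functions, stationary policies, scalarisation, minimax regret

## 1. Introduction

An agent that pursues several objectives needs a way to trade them off. In multi-objective reinforcement learning (MORL), the usual device is a utility function $u$ applied to the vector of expected returns (Roijers et al., 2013; Hayes et al., 2022). Many natural choices, including the minimum, the geometric mean and the Chebyshev function, are non-linear.

Non-linearity has a cost. A single-objective problem has one stationary policy that is optimal wherever the agent starts. With a non-linear utility, two initial states may disagree about the action to take at a third. Rodriguez-Soto (2026, Theorem 6) shows that one policy still serves all states if $u=h\circ g$, with $g$ affine and $h$ strictly increasing. That paper leaves necessary conditions open, and its theorem gives no information about the three utilities above.

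Two questions therefore remain. (1) For a given utility, how close to optimal can one stationary policy be at all states simultaneously? (2) How should that policy be found? One might expect the best policy to randomise, and to depend intricately on the trade-offs available throughout the environment. We prove that, for monotone utilities, neither feature improves the worst case. Our contributions are the following.

1. **A minimax theorem for all-states guarantees** (Theorems 1 and 2). A closed monotone guarantee can be met by randomised Markov policies in all finite MOMDPs if and only if it is implied by optimality for one fixed scalarisation of the rewards.

2. **Exact regret and approximation ratios** (Theorems 3 and 4). Let $\mathcal H$ be the family of utilities $h\circ g$ above. For continuous monotone $u$ and non-negative rewards,
$$\sup_{\mathcal M}\ \inf_{\pi\text{ stationary}}\ \max_s\ \Big[\sup_\sigma u(V^\sigma(s))-u(V^\pi(s))\Big]\;=\;2\inf_{v\in\mathcal H}\|u-v\|_\infty .$$
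We obtain a corresponding formula for bounded rewards. On $[0,1]^n$, the limiting regret is exactly $1-1/n$ for both the minimum and the geometric mean.

3. **A necessary and sufficient condition for utility-optimal policies** (Theorem 5). This settles Problem 2 of Rodriguez-Soto (2026) for continuous utilities under the SER criterion.

Section 2 gives the background. Section 3 proves the minimax theorem, and Section 4 applies it to utility functions. Section 5 discusses related work, and Section 6 concludes.

## 2. Background

### 2.1 Multi-Objective Markov Decision Processes

A *domain* is a closed convex set $X\subseteq\mathbb R^n$ with non-empty interior. Vectors are compared coordinatewise. An *orthant* is a domain in which each coordinate has a prescribed sign, so that each objective is either a gain or a cost.

**Definition 1 (MOMDP over a domain)** *For $\gamma\in(0,1)$, the class $\mathfrak M(X,\gamma)$ consists of the MOMDPs with finitely many states and actions, discount factor $\gamma$, and expected rewards $(1-\gamma)r(s,a)$ with $r(s,a)\in X$. We call $r$ the normalised reward. The value of a policy $\sigma$ is*
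$$V^\sigma(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t r(S_t,A_t)\ \Big|\ S_0=s,\sigma\Big]\in X.$$

The normalisation is immaterial when $X$ is an orthant or $\mathbb R^n$.

A *policy* may randomise and use the whole history. In particular, a lottery over two policies can be implemented by a policy. A *Markov* policy may randomise, but uses only the current state and time. A *stationary* policy uses only the current state. Every finite single-objective discounted MDP has a deterministic stationary policy that is optimal at all states among all policies (Puterman, 1994, Theorem 6.2.10).

### 2.2 Utility-Optimal Policies

A *utility function* is a map $u:X\to\mathbb R$. It is *monotone* if $x\ge y$ implies $u(x)\ge u(y)$. We use the SER criterion throughout: a policy $\pi$ is *$u$-optimal* if $u(V^\pi(s))\ge u(V^\sigma(s))$ for all states $s$ and policies $\sigma$.

Let $\mathcal H$ be the set of functions $h\circ g$ on $X$, where $g$ is affine and real-valued and $h$ is strictly increasing on $g(X)$.

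**Theorem A (Rodriguez-Soto, 2026, Theorem 6)** *If $u\in\mathcal H$, then every finite MOMDP over $X$ has a deterministic stationary $u$-optimal policy.*

Some restriction on $\pi$ is essential to the problem. A policy that remembers its initial state can run a separate plan for each one, so no conflict between states arises.

### 2.3 Concave Functions

We use the following standard facts. For the first two, see Rockafellar (1970, Sections 10, 23 and 24).

- **(F1)** A finite concave function on a simplex is lower semicontinuous. It is therefore continuous if it is upper semicontinuous.
- **(F2)** A concave function $H$ is Lipschitz near each relative interior point $p$ of its domain. Its one-sided directional derivative $H'(p;d)$ is finite, continuous, positively homogeneous and superadditive in $d$. On an open interval, its right derivative is right-continuous.
- **(F3)** A continuous function on $[0,1]$ with a non-negative right derivative on $(0,1)$ is non-decreasing.
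- **(F4)** A continuous function on an interval is concave if, near each interior point, it lies below some line that touches it at that point.

## 3. All-States Guarantees under the SER Criterion

Optimality, additive regret and approximation ratios all compare the value of a policy with the values of its competitors. We treat them together.

**Definition 2 (Guarantee)** *A guarantee is a closed set $\Gamma\subseteq X\times X$. It is monotone if $(x,y)\in\Gamma$, $x'\in X$ and $x'\ge x$ imply $(x',y)\in\Gamma$. A policy $\pi$ meets $\Gamma$ if*
$$(V^\pi(s),V^\sigma(s))\in\Gamma\quad\text{for all states } s \text{ and all policies }\sigma .$$
*We call $\Gamma$ attainable at $\gamma$ if every MOMDP in $\mathfrak M(X,\gamma)$ has a Markov policy that meets it. We call it purely attainable if that policy can always be chosen deterministic and stationary.*

**Example 1** For continuous $u$, the set $\Gamma_\varepsilon=\{(x,y):u(y)-u(x)\le\varepsilon\}$ is a guarantee. It is monotone if $u$ is. Meeting $\Gamma_0$ is the same as being $u$-optimal.

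When $X$ is a polytope, we write $E$ for its vertex set and $\Delta$ for the simplex of probability distributions on $E$. The point mass at $e$ is $\delta_e$, and $m(\mu)=\sum_e\mu_e e$ is the mean of $\mu\in\Delta$.

**Definition 3 (Scalarisation guarantees)** *For $w\in\mathbb R^n$, let*
$$L_w=\{(x,y)\in X\times X: w\cdot x\ge w\cdot y\}.$$
*If $X$ is a polytope and $\varphi\in\mathbb R^E$, let*
$$L^\varphi=\{(m(\mu),m(\nu)):\mu,\nu\in\Delta,\ \varphi\cdot\mu\ge\varphi\cdot\nu\}.$$

The vector $\varphi$ assigns an arbitrary score to each extreme reward. If $X$ is a simplex, these scores extend to an affine function, so the two families coincide.

Since $L_0=X\times X$ contains every $L_w$, we can always take $w$ to be a unit vector when asserting $L_w\subseteq\Gamma$. For $w\ne0$, the pairs with $w\cdot x>w\cdot y$ are dense in $L_w$, as one sees by mixing any pair with a strict one. The same remarks apply to non-constant $\varphi$ and pairs $(\mu,\nu)$.

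### 3.1 Positive Results

The first lemma is the usual reduction to a single objective.

**Lemma 1** *Every $L_w$, and every $L^\varphi$ on a polytope, is purely attainable at every $\gamma$.*

**Proof** For $L_w$, take an optimal deterministic stationary policy for the scalar reward $w\cdot r$.

For $L^\varphi$, fix a map $\kappa:X\to\Delta$ with $m(\kappa(x))=x$. Let $\mu^\sigma(s)\in\Delta$ be the value of $\sigma$ for the normalised reward $\kappa(r)$, so that $m(\mu^\sigma(s))=V^\sigma(s)$. An optimal deterministic stationary policy $\pi$ for the scalar reward $\varphi\cdot\kappa(r)$ satisfies $\varphi\cdot\mu^\pi(s)\ge\varphi\cdot\mu^\sigma(s)$ for all $s$ and $\sigma$. ∎

### 3.2 The Converse for Bounded Rewards

Throughout this subsection, $X$ is a polytope. We first combine policies from different MOMDPs into one convex relation on $\Delta$. We then show that the support functions of this relation order $\Delta$ consistently. Finally, a least concave representation of that order supplies $\varphi$.

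A *tree* is a finite expression built from leaves $e\in E$ using chance nodes $\tau\oplus_p\tau'$, with $p\in[0,1]$, and choice nodes $\tau\vee\tau'$. Leaves have height zero. A *rule* $q$ assigns a number in $[0,1]$ to every tree of the form $\tau\vee\tau'$. It is *pure* if it takes only the values $0$ and $1$.

The outcome $\mu_q(\tau)\in\Delta$ of a rule and the set $O(\tau)\subseteq\Delta$ of alternative outcomes are defined recursively:

| Tree | $\mu_q$ | $O$ |
|---|---|---|
| $e$ | $\delta_e$ | $\{\delta_e\}$ |
| $\tau\oplus_p\tau'$ | $p\mu_q(\tau)+(1-p)\mu_q(\tau')$ | $pO(\tau)+(1-p)O(\tau')$ |
| $\tau\vee\tau'$ | $a\mu_q(\tau)+(1-a)\mu_q(\tau')$, where $a=q(\tau\vee\tau')$ | $O(\tau)\cup O(\tau')$ |

**Definition 4 (Coherence)** *A rule $q$ is good for $\tau$ if $(m(\mu_q(\tau)),m(\nu))\in\Gamma$ for all $\nu\in O(\tau)$. The guarantee $\Gamma$ is (purely) coherent if, for each finite set of trees, some (pure) rule is good for all of them.*

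**Lemma 2**

1. *If $\Gamma$ is (purely) attainable along a sequence of discount factors tending to one, then it is (purely) coherent.*
2. *If $X$ lies in an orthant $X'$, and a guarantee $\Gamma'$ on $X'$ is attainable at some $\gamma$, then $\Gamma'\cap(X\times X)$ is coherent.*

**Proof** Let $\mathcal T$ be a finite set of trees. Enlarge it to contain all subtrees, and let $J$ be its largest height. We build an MOMDP with states $(\tau,k)$, where $\tau\in\mathcal T$ and $\operatorname{height}(\tau)\le k\le J$.

- If $k>\operatorname{height}(\tau)$, the only transition is to $(\tau,k-1)$.
- If $k=\operatorname{height}(\tau)\ge1$, the next state is one of the two children of $\tau$, at level $k-1$. It is drawn with the stated probabilities at a chance node, and selected by one of two actions at a choice node.
- The states $(e,0)$ are absorbing.

From any initial state $(\tau,J)$, level $k$ is reached at time $J-k$. A Markov policy thus defines a rule $q$: for a choice tree of height $k$, take the probability of its first action at level $k$ and time $J-k$. Set $q=0$ outside $\mathcal T$. By induction on the level, the absorbing leaf has law $\mu_q(\tau)$ when the process starts at $(\tau,J)$. A deterministic policy defines a pure rule.

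Every $\nu\in O(\tau)$ is also the law of the absorbing leaf under some policy. This follows by induction on $\tau$. At a choice node, select the appropriate child. After a chance node, follow the policy for the child that was reached, using a lottery over the two policies if the children coincide.

For part 1, give $(e,0)$ the normalised reward $e$, and give all other states a fixed normalised reward $e_0\in E$. A policy with absorption law $\mu$ has value
$$(1-\gamma^J)e_0+\gamma^Jm(\mu)$$
at level $J$. For each discount factor in the sequence, take a policy meeting $\Gamma$. Their rules converge along a subsequence. Since $\Gamma$ is closed, the limiting rule is good for every tree in $\mathcal T$. A limit of pure rules is pure.

For part 2, give $(e,0)$ the normalised reward $\gamma^{-J}e\in X'$, and all other states reward zero. The value at level $J$ is then exactly $m(\mu)$, so a policy meeting $\Gamma'$ defines a good rule. ∎

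**Lemma 3** *If $\Gamma$ is coherent, there is a compact convex set $\rho\subseteq\Delta\times\Delta$ such that:*

1. *$(\mu,\mu)\in\rho$ for every $\mu\in\Delta$.*
2. *$(\mu,\nu)\in\rho$ implies $(m(\mu),m(\nu))\in\Gamma$.*
3. *If $(\mu,\nu),(\mu',\nu')\in\rho$, then some $\mu''$ on the segment $[\mu,\mu']$ satisfies $(\mu'',\nu),(\mu'',\nu')\in\rho$.*

*If $\Gamma$ is purely coherent, we can also require:*

- ***(P)*** *In property 3, $\mu''$ can be chosen in $\{\mu,\mu'\}$.*

*If $\Gamma$ is monotone, we can instead require:*

- ***(M)*** *$(\mu,\nu)\in\rho$ and $m(\mu')\ge m(\mu)$ imply $(\mu',\nu)\in\rho$.*

**Proof** The space of rules is compact in the product topology, and so is the space of pure rules. The rules that are good for a given tree form a closed set, because $\mu_q(\tau)$ is a polynomial in finitely many coordinates of $q$. Coherence is the finite intersection property for these sets. Hence one rule $q$ is good for all trees, and it can be chosen pure in the pure case. Put
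$$\rho_0=\{(\mu_q(\tau),\nu):\tau\text{ a tree},\ \nu\in O(\tau)\}.$$

Chance nodes show that $\rho_0$ is convex. It contains each $(\delta_e,\delta_e)$, so it has property 1. Goodness gives property 2. The tree $\tau\vee\tau'$ gives property 3, and gives (P) if $q$ is pure. All these properties pass to the closure $\bar\rho_0$, since $\Gamma$ is closed and $\Delta$ is compact. We take $\rho=\bar\rho_0$, except when (M) is required.

In that case, take
$$\rho=\{(\mu,\nu)\in\Delta\times\Delta: (\mu_0,\nu)\in\bar\rho_0\text{ for some }\mu_0\text{ with }m(\mu_0)\le m(\mu)\}.$$
This set is compact and convex, and it satisfies property 1 and (M). Monotonicity of $\Gamma$ gives property 2. For property 3, apply that property in $\bar\rho_0$ to the witnesses $\mu_0,\mu_0'$, and mix $\mu,\mu'$ with the resulting coefficients. ∎

For $b\in[-1,1]^E$, define
$$H_b(\mu)=\max\{b\cdot\nu:(\mu,\nu)\in\rho\}.$$
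This function is concave because $\rho$ is convex, and upper semicontinuous because $\rho$ is compact. By (F1), it is continuous. Property 1 gives $H_b(\delta_e)\ge b_e$.

The next lemma contains the reason why randomisation does not help. Note that a coordinatewise least element of $X$, if one exists, is a vertex.

**Lemma 4** *Suppose that $\rho$ satisfies (P), or that it satisfies (M) and $X$ has a least element. Then, for all $b,b',\mu,\mu'$,*
$$H_b(\mu)>H_b(\mu')\implies H_{b'}(\mu)\ge H_{b'}(\mu').$$

**Proof** Write $H=H_b$ and $K=H_{b'}$. Applying property 3 to maximisers in the definitions of $H$ and $K$ gives
$$\forall\mu,\mu'\in\Delta\ \ \exists\mu''\in[\mu,\mu']:\quad H(\mu'')\ge H(\mu)\ \text{ and }\ K(\mu'')\ge K(\mu').\tag{1}$$
Under (P), we can take $\mu''\in\{\mu,\mu'\}$. If $H(\mu)>H(\mu')$, then $\mu''=\mu$, which proves the claim.

Now assume (M), and let $c\in\Delta$ be the point mass at the least element of $X$. By (M), both $H$ and $K$ are non-decreasing along every ray from $c$. We proceed in three steps.

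**(i) A local comparison.** Let $p$ be a relative interior point of $\Delta$ with $H(p)<\max H$. We claim that every direction $d$ parallel to $\Delta$ satisfies
$$H'(p;d)\ge0\implies K'(p;d)\ge0.\tag{2}$$

Suppose first that $H'(p;d)>0$. By (F2), $H$ is strictly increasing from $p$ to $p+td$ for all small $t>0$. Apply (1) with $\mu=p+td$ and $\mu'=p$. Its first inequality forces $\mu''=p+td$, so $K(p+td)\ge K(p)$. Thus $K'(p;d)\ge0$.

In general, let $d_0$ point from $p$ to a maximiser of $H$, so that $H'(p;d_0)>0$. If $H'(p;d)\ge0$, superadditivity gives $H'(p;d+\eta d_0)>0$ for every $\eta>0$. Hence $K'(p;d+\eta d_0)\ge0$, and letting $\eta\to0$ proves (2).

**(ii) Paths in a level set.** Let $p:[0,1]\to\Delta$ be a continuous path in the relative interior, with a right derivative on $(0,1)$. Suppose that $H$ has a constant value below $\max H$ along the path. Since $H$ and $K$ are locally Lipschitz, their right derivatives along the path are their directional derivatives in the direction $p'_+(\theta)$. By (2) and (F3),
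$$K(p(0))\le K(p(1)).\tag{3}$$

**(iii) Constructing the path.** Suppose that $H(\mu)>H(\mu')$ and $K(\mu)<K(\mu')$. By continuity, we may assume that both points are in the relative interior. Put $\ell=H(\mu')$.

The point $c$ minimises $H$. A non-constant concave function cannot attain its minimum in the relative interior, so $H(c)<\ell$. Thus $U=\{H\ge\ell\}$ is a closed convex set that excludes $c$. It contains $\mu_\theta=(1-\theta)\mu'+\theta\mu$ for all $\theta\in[0,1]$. Define
$$a(\theta)=\max\Big\{a\ge1:c+\frac{\mu_\theta-c}{a}\in U\Big\},\qquad p(\theta)=c+\frac{\mu_\theta-c}{a(\theta)}.$$

The function $a$ is bounded and upper semicontinuous, since $U$ is closed and excludes $c$. It is also concave. Indeed, for $\bar\theta=t\theta+(1-t)\theta'$ and $\bar a=ta(\theta)+(1-t)a(\theta')$,
$$c+\frac{\mu_{\bar\theta}-c}{\bar a}=\frac{ta(\theta)}{\bar a}\,p(\theta)+\frac{(1-t)a(\theta')}{\bar a}\,p(\theta')\in U.$$
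By (F1) and (F2), $p$ is therefore continuous and has a right derivative on $(0,1)$. It stays in the relative interior, and maximality of $a(\theta)$ gives $H(p(\theta))=\ell$. So (3) applies to $p$.

The segment from $\mu'$ to $p(0)$ lies on a ray from $c$, and $H=\ell$ at both ends. Hence $H=\ell$ on this segment, and (3) applies to it as well. Finally, $p(1)$ lies between $c$ and $\mu$. Together these give
$$K(\mu')\le K(p(0))\le K(p(1))\le K(\mu),$$
a contradiction. ∎

The following is a form of Debreu's (1976) theorem on least concave utility functions. We include a proof of the version that we need.

**Lemma 5 (Debreu)** *Let $G:\Delta\to\mathbb R$ be continuous and concave. There is a continuous concave function $f$ that induces the same order on $\Delta$ as $G$ and has the following property. If $\chi:f(\Delta)\to\mathbb R$ is non-decreasing and $\chi\circ f$ is continuous and concave, then $\chi$ is concave.*

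**Proof** The constant case is trivial, so normalise $G(\Delta)=[0,1]$. Let $\mathcal F$ be the set of continuous concave functions $\psi\circ G$, where $\psi$ is non-decreasing, $\psi(0)=0$ and $\psi(1)=1$. Its pointwise infimum $f=\psi_*\circ G$ is concave and upper semicontinuous. By (F1), $f\in\mathcal F$.

Follow a segment from a minimiser of $G$ towards a maximiser, stopping when $G$ first equals one. Since $f\le G$, both functions attain their maximum on this segment only at its end. By concavity, both are strictly increasing along it. Hence $\psi_*$ is strictly increasing, and $f$ and $G$ induce the same order.

Let $\chi$ be as in the statement. It is continuous, because $f$ is a continuous surjection from a compact space onto $[0,1]$. If $\chi$ is not concave, there are $s<t$ such that it lies strictly below its chord on $(s,t)$. Monotonicity then gives $\chi(s)<\chi(t)$. After a positive affine transformation, we may assume $\chi(s)=s$ and $\chi(t)=t$.

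Let $\tilde\chi$ equal $\chi$ on $[s,t]$ and the identity elsewhere. Then $\tilde f=\tilde\chi\circ f$ is continuous and satisfies $\tilde f\le f$, with strict inequality somewhere. Consider an interior point of any segment in $\Delta$.

- If the value of $f$ there lies in $(s,t)$, then $\tilde f$ agrees nearby with the concave function $\chi\circ f$.
- Otherwise $\tilde f=f$ at that point, so an upper supporting line of $f$ also supports $\tilde f$.

By (F4), $\tilde f$ is concave. Thus $\tilde f\in\mathcal F$, which contradicts the definition of $f$. ∎

**Lemma 6** *Suppose that $\Gamma$ is purely coherent, or that it is coherent and monotone and $X$ has a least element. Then $L^\varphi\subseteq\Gamma$ for some $\varphi\in\mathbb R^E$.*

**Proof** Take $\rho$ from Lemma 3. Let $(b_j)$ be dense in $[-1,1]^E$, and put $G=\sum_j2^{-j}H_{b_j}$. The series converges uniformly, so $G$ is continuous and concave.

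If $H_b(\mu)>H_b(\mu')$ for some $b$, the same holds for some $b_j$, since $|H_b-H_{b_j}|\le\|b-b_j\|_\infty$. Lemma 4 then gives $G(\mu)>G(\mu')$. Consequently, each $H_b$ is a non-decreasing function of $G$. With $f$ from Lemma 5, we obtain $H_b=\chi_b\circ f$, where $\chi_b$ is non-decreasing and concave on the interval $f(\Delta)$.

Set $\varphi_e=f(\delta_e)$, and suppose that $\varphi\cdot\mu\ge\varphi\cdot\nu$. Concavity gives $f(\mu)\ge\varphi\cdot\mu\ge\varphi\cdot\nu$. Therefore, for every $b$,
$$H_b(\mu)\ \ge\ \chi_b(\varphi\cdot\nu)\ \ge\ \sum_e\nu_e\chi_b(\varphi_e)\ =\ \sum_e\nu_eH_b(\delta_e)\ \ge\ b\cdot\nu .$$
So no hyperplane strictly separates $\nu$ from the compact convex set $\{\nu':(\mu,\nu')\in\rho\}$. Hence $(\mu,\nu)\in\rho$, and $(m(\mu),m(\nu))\in\Gamma$. ∎

**Theorem 1 (Bounded rewards)** *For a guarantee $\Gamma$ on a polytope $X$, the following are equivalent:*

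1. *$L^\varphi\subseteq\Gamma$ for some $\varphi\in\mathbb R^E$.*
2. *$\Gamma$ is purely attainable at every $\gamma$.*
3. *$\Gamma$ is purely attainable along a sequence of discount factors tending to one.*

*If $\Gamma$ is monotone and $X$ has a least element, as every box does, these are also equivalent to:*

4. *$\Gamma$ is attainable along a sequence of discount factors tending to one.*

**Proof** Statement 1 implies statement 2 by Lemma 1, and statement 2 implies statements 3 and 4. Each of these implies statement 1 by Lemmas 2 and 6. ∎

### 3.3 The Converse for Unbounded Rewards

With unbounded rewards, one discount factor suffices and the scalarisation can be taken linear. Orthants are covered by the preceding lemmas. For $\mathbb R^n$ we use a direct construction, which will also serve in Section 4.3.

**Lemma 7** *Let $\Gamma$ be a guarantee on a domain $X$.*

1. *If $\Gamma$ contains no $L_w$, there are finitely many pairs $(x_i,y_i)\notin\Gamma$ of interior points of $X$, and numbers $p_i>0$, such that $\sum_ip_i(y_i-x_i)=0$.*
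2. *Given any such pairs, put $d_i=y_i-x_i$ and $B=\{\sum_it_id_i:0\le t_i\le1\}$. Suppose that some $\lambda\in(0,\gamma]$ satisfies $B\subseteq\lambda X$ and $x_i-B\subseteq(1-\lambda)X$ for all $i$. Then $\Gamma$ is not attainable at $\gamma$.*

**Proof** For part 1, let $D$ be the set of differences $y-x$ over pairs $(x,y)\notin\Gamma$ of interior points. This set is open, and so is its convex hull. If the hull excludes zero, some $w\ne0$ satisfies $w\cdot d>0$ for all $d\in D$. Then every pair of interior points in $L_w$ belongs to $\Gamma$. Such pairs are dense in $L_w$, as one sees by moving both points towards a common interior point. Hence $L_w\subseteq\Gamma$, a contradiction.

For part 2, we first observe that
$$\text{for every } z\in B \text{ there is an } i \text{ with } z+d_i\in B.\tag{4}$$
Indeed, write $z=\sum_it_id_i$, and subtract a multiple of $(p_i)$ from $(t_i)$ until some coefficient first reaches zero. This does not change $z$, and that coefficient can then be raised to one.

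Choose $\eta>0$ such that $(x_i+v,y_i+v)\notin\Gamma$ for all $i$ and all $\|v\|<\eta$. Let $N$ be a finite subset of $\bigcup_i(x_i-B)$ that comes within distance less than $\eta$ of every point of this union. We build an MOMDP as follows.

- A state $s_*$ has one action for each vertex $z$ of $B$. This action has normalised reward $z/\lambda$ and leads to an absorbing state with the same reward.
- For each $a\in N$, a state $s_a$ has one action, with normalised reward $a/(1-\lambda)$. It leads to $s_*$ with probability $\lambda/\gamma$, and otherwise to an absorbing state with normalised reward $a/(1-\lambda)$.

All these rewards lie in $X$. The value of a policy at $s_a$ is $a+z$, where $z\in B$ is the mean vertex that it selects at $s_*$ at time one. Every $z\in B$ is possible. For a Markov policy, $z$ does not depend on $a$.

Given a Markov policy, choose $i$ by (4), and then $a\in N$ with $\|a+z-x_i\|<\eta$. At $s_a$, the policy has value $a+z$ and a competitor has value $a+z+d_i$. This pair is not in $\Gamma$. ∎

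**Theorem 2 (Unbounded rewards)** *Fix $\gamma\in(0,1)$. Let $\Gamma$ be any guarantee on $\mathbb R^n$, or a monotone guarantee on an orthant. The following are equivalent:*

1. *$L_w\subseteq\Gamma$ for some $w$.*
2. *$\Gamma$ is purely attainable at $\gamma$.*
3. *$\Gamma$ is attainable at $\gamma$.*

**Proof** By Lemma 1, it suffices to derive statement 1 from statement 3. On $\mathbb R^n$, this is Lemma 7 with $\lambda=\gamma$.

Let $X$ be an orthant, and put $X_k=X\cap[-k,k]^n$. The restriction of $\Gamma$ to this box is monotone, and it is coherent by Lemma 2. By Lemma 6, it contains some $L^\varphi$.

The vertices of the simplex $Y_k=\{x\in X:\|x\|_1\le k\}$ are vertices of $X_k$, and their scores under $\varphi$ extend to an affine function. Hence there is a unit vector $w_k$ such that
$$x,y\in Y_k\ \text{ and }\ w_k\cdot x\ge w_k\cdot y\implies(x,y)\in\Gamma.$$
If the affine function is constant, any unit vector will do.

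Pass to a subsequence along which $w_k\to w$. Any $x,y\in X$ with $w\cdot x>w\cdot y$ satisfy the premise above for large $k$ in this subsequence. These pairs are dense in $L_w$, so $L_w\subseteq\Gamma$. ∎

## 4. Consequences for Utility Functions

We now apply Theorems 1 and 2 to additive regret, approximation ratios and exact optimality.

### 4.1 The Exact All-States Regret

**Definition 5 (All-states regret)** *For a utility $u$ on $X$, let*
$$\operatorname{Reg}_\gamma(u)=\sup_{\mathcal M\in\mathfrak M(X,\gamma)}\ \inf_{\pi\text{ Markov}}\ \sup_{s,\sigma}\ \big[u(V^\sigma(s))-u(V^\pi(s))\big].$$
*Define $\operatorname{Reg}^{\mathrm{det}}_\gamma(u)$ in the same way, with $\pi$ deterministic and stationary.*

The regret of randomised stationary policies lies between these two quantities. We also write
$$\operatorname{gap}_u(L)=\sup_{(x,y)\in L}\,[u(y)-u(x)],\qquad \operatorname{dist}(u,\mathcal H)=\inf_{v\in\mathcal H}\,\sup_{x\in X}|u(x)-v(x)|.$$
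All these quantities may be infinite. The next lemma is a standard argument from isotonic approximation (Ubhaya, 1974).

**Lemma 8** *Every utility $u$ satisfies $\inf_w\operatorname{gap}_u(L_w)=2\operatorname{dist}(u,\mathcal H)$.*

**Proof** If $|u(x)-h(w\cdot x)|\le a$ on $X$ with $h$ increasing, then $\operatorname{gap}_u(L_w)\le2a$.

Conversely, suppose that $\operatorname{gap}_u(L_w)=\varepsilon<\infty$. For $t\in w\cdot X$, put $h(t)=\sup\{u(y):y\in X,\ w\cdot y\le t\}$. Then $h$ is non-decreasing and $u(x)\le h(w\cdot x)\le u(x)+\varepsilon$. Subtract $\varepsilon/2$ from $h$, and add an arbitrarily small positive multiple of $\arctan$ to make it strictly increasing. ∎

**Theorem 3 (Exact regret)** *Let $u$ be a continuous utility on $X$.*

1. *Suppose that $X=\mathbb R^n$, or that $X$ is an orthant and $u$ is monotone. Then, for every $\gamma\in(0,1)$,*
$$\operatorname{Reg}_\gamma(u)=\operatorname{Reg}^{\mathrm{det}}_\gamma(u)=\min_w\operatorname{gap}_u(L_w)=2\operatorname{dist}(u,\mathcal H).$$

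2. *Suppose that $X$ is a polytope. Then*
$$\sup_\gamma\operatorname{Reg}^{\mathrm{det}}_\gamma(u)=\lim_{\gamma\to1}\operatorname{Reg}^{\mathrm{det}}_\gamma(u)=\min_{\varphi}\operatorname{gap}_u(L^\varphi).$$
*If $u$ is monotone and $X$ has a least element, the same identities hold for $\operatorname{Reg}_\gamma$. If $X$ is a simplex, the minimum equals $2\operatorname{dist}(u,\mathcal H)$.*

**Proof** By Lemma 1, $\operatorname{Reg}_\gamma(u)\le\operatorname{Reg}^{\mathrm{det}}_\gamma(u)\le\operatorname{gap}_u(L)$ for every scalarisation guarantee $L$.

In part 1, let $\varepsilon>\operatorname{Reg}_\gamma(u)$. The guarantee $\Gamma_\varepsilon$ of Example 1 is then attainable at $\gamma$. By Theorem 2 it contains some $L_w$, so $\operatorname{gap}_u(L_w)\le\varepsilon$.

In part 2, let $\varepsilon$ exceed the lower limit of the relevant regret as $\gamma\to1$. Then $\Gamma_\varepsilon$ is (purely) attainable along a sequence tending to one. Theorem 1 gives $\operatorname{gap}_u(L^\varphi)\le\varepsilon$ for some $\varphi$.

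The expressions involving distance follow from Lemma 8. To see that the minima are attained, normalise $w$ to have norm one, and $\varphi$ to have sum zero and norm one. By continuity of $u$, each gap is a supremum over strictly ordered pairs. It is therefore lower semicontinuous on a compact set of parameters. ∎

The upper bound $\operatorname{Reg}^{\mathrm{det}}_\gamma(u)\le2\operatorname{dist}(u,\mathcal H)$ used neither continuity nor any assumption on the domain. Since an MOMDP has finitely many deterministic stationary policies, Theorem A is contained in the case of distance zero.

For the examples, it is useful to have a certificate for lower bounds. Suppose that $\sum_ip_i(\nu_i-\mu_i)=0$ with all $p_i>0$. Every $\varphi$ then satisfies $\varphi\cdot\mu_i\ge\varphi\cdot\nu_i$ for some $i$, so
$$\min_\varphi\operatorname{gap}_u(L^\varphi)\ \ge\ \min_i\,[u(m(\nu_i))-u(m(\mu_i))].\tag{5}$$

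**Example 2 (Fair utilities)** Let $u$ be continuous, monotone, concave and symmetric on $[0,1]^n$. Write $\bar x$ for the mean coordinate of $x$. Then
$$\lim_{\gamma\to1}\operatorname{Reg}_\gamma(u)=\max_x\,[u(\bar x\mathbf 1)-u(x)].$$
For the upper bound, use equal weights: $\bar x\ge\bar y$ implies $u(y)\le u(\bar y\mathbf 1)\le u(\bar x\mathbf 1)$. For the lower bound, choose $\mu$ with mean $x$. Apply (5) with the coordinate permutations of $\mu$ as the $\mu_i$, and their average as every $\nu_i$.

For the minimum and the geometric mean, $u(\bar x\mathbf 1)-u(x)\le\bar x-\min_ix_i\le1-1/n$, with equality at $(0,1,\dots,1)$. Their limiting regret is thus exactly $1-1/n$.

**Example 3 (A Chebyshev utility)** On $[0,1]^2$, let $u(x)=-\max\{2(1-x_1),\,1-x_2\}$. We show that the limiting regret is
$$\varepsilon=\frac{\sqrt7-1}{3}\approx0.549,$$
whereas every linear scalarisation has gap at least $\beta=(\sqrt5-1)/2\approx0.618$. Non-linear scores are therefore needed in Theorem 1.

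Use the shortfall coordinates $z=\mathbf 1-x$, with loss $\max\{2z_1,z_2\}$. List the vertices in these coordinates as $00,10,01,11$. Note that $3\varepsilon^2+2\varepsilon=2$.

For the upper bound, put $c=3\varepsilon/4$ and $-\varphi=(0,1,c,1)$. Suppose that $\varphi\cdot\mu\ge\varphi\cdot\nu$, that $\mu$ has mean shortfall $z$, and that the mean of $\nu$ has loss $t$. Then
$$\max\{z_1,cz_2\}\le-\varphi\cdot\mu\le-\varphi\cdot\nu\le \tfrac t2+c\min\{t,1-\tfrac t2\}.$$
It follows that $2z_1-t\le4c/3=\varepsilon$ and $z_2-t\le1/(1+2c)=\varepsilon$.

For the lower bound, take
$$\mu_1=(\tfrac23-\tfrac\varepsilon2,\ \tfrac13+\tfrac\varepsilon2,\ 0,\ 0),\qquad \nu_1=(0,\tfrac13,\tfrac23,0),$$
$$\mu_2=(0,0,1,0),\qquad \nu_2=(\tfrac{3\varepsilon-1}2,\ \tfrac{1-\varepsilon}2,\ 1-\varepsilon,\ 0).$$
Both pairs have utility difference $\varepsilon$, and $\nu_2-\mu_2=-\tfrac{3\varepsilon}2(\nu_1-\mu_1)$. So (5) applies.

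For linear scalarisations, compare the shortfall $(\tfrac{1+\beta}2,0)$ with $(\tfrac12,1)$, and $(0,1)$ with $(\tfrac{1-\beta}2,1-\beta)$. Each change improves the utility by $\beta$. The two changes have opposite directions, because $\beta^2=1-\beta$. Hence every $L_w$ contains one of the two pairs.

The next example shows that monotonicity and continuity cannot simply be removed from Theorem 3.

**Example 4** Let $u(x)=\min\{x,1-x\}$ on $[0,1]$. By Theorem 3, the limiting deterministic regret is $1/2$. Randomised stationary policies do better.

Let $V^+$ and $V^-$ be the maximal and minimal value functions, and put $W=(V^++V^-)/2$. At each state $s$, an action optimal for $V^+$ gives a one-step backup of $W$ of at least $W(s)$. An action optimal for $V^-$ gives at most $W(s)$. A suitable mixture of the two gives exactly $W(s)$, so some stationary policy has value $W$. Every attainable value $y$ at $s$ satisfies $W(s)\ge y/2$ and $1-W(s)\ge(1-y)/2$. Thus $u(W(s))\ge u(y)/2$, and the regret is at most $1/4$.

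For continuity, let $u$ be the indicator of the points of $\mathbb R_+^2$ that are lexicographically at least $(1,1)$. Its regret is zero, because lexicographically optimal stationary policies exist (Gábor et al., 1998). However, every $L_w$ has gap one. To see this, take $y=(1,1)$, with $x=(1,0)$ if $w_2\le0$, and $x=(1-\eta,2)$ for small $\eta>0$ otherwise.

### 4.2 The Exact Approximation Ratio

For homogeneous utilities, a multiplicative comparison is more informative than an additive one.

**Theorem 4** *Let $u$ be continuous, monotone and positively homogeneous of degree one on $\mathbb R^n_+$. Fix $\gamma\in(0,1)$ and $\alpha\in(0,1]$. The guarantee $\{(x,y):u(x)\ge\alpha u(y)\}$ is attainable at $\gamma$ if and only if some $w$ satisfies*
$$\alpha\,w\cdot x\le u(x)\le w\cdot x\qquad\text{for all }x\in\mathbb R_+^n.\tag{6}$$
*In that case it is purely attainable.*

**Proof** If (6) holds, the guarantee contains $L_w$, and Lemma 1 applies.

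Conversely, suppose that the guarantee is attainable. By Theorem 2, it contains some $L_w$. Note that $u\ge u(0)=0$. If $u$ vanishes identically, (6) holds with the zero vector, so assume that it does not.

Comparison with the origin shows that $u(y)=0$ whenever $w\cdot y\le0$. If some $w_i$ were negative, every point would lie below such a $y$, and $u$ would vanish identically. Hence $w\ge0$ and $w\ne0$.

Put $a=\sup\{u(y):w\cdot y=1\}$. Every $x$ with $w\cdot x=1$ satisfies $\alpha a\le u(x)\le a$, so $a$ is finite. By homogeneity, $aw$ satisfies (6). ∎

**Example 5 (Power means)** Let $n\ge2$ and $u(x)=(\frac1n\sum_ix_i^p)^{1/p}$ with $p>0$. Averaging (6) over coordinate permutations shows that equal weights suffice. On $\{x\ge0:\sum_ix_i=1\}$, the extreme values of $u$ are $1/n$ and $n^{-1/p}$. The best all-states ratio is therefore exactly
$$n^{-|1-1/p|}.$$
The minimum and the geometric mean vanish on every coordinate axis, so (6) is impossible for them. For these two utilities, Markov policies cannot guarantee any positive fraction of the optimum at all states.

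### 4.3 Existence of a Utility-Optimal Policy

For exact optimality, we need neither monotonicity nor a limit in the discount factor, and the domain can be arbitrary.

**Theorem 5** *Let $u$ be continuous on a domain $X$, and fix $\gamma\in(0,1)$. The following are equivalent:*

1. *$u(x)=h(w\cdot x)$ for some vector $w$ and some non-decreasing function $h$.*
2. *Every MOMDP in $\mathfrak M(X,\gamma)$ has a deterministic stationary $u$-optimal policy.*
3. *Every MOMDP in $\mathfrak M(X,\gamma)$ has a Markov $u$-optimal policy.*

**Proof** Statement 1 says precisely that $\Gamma_0$ contains some $L_w$. By Lemma 1 it implies statement 2, which implies statement 3.

Suppose that statement 1 fails. Translating all normalised rewards translates all values equally, so we may assume that zero is an interior point of $X$. Take pairs $(x_i,y_i)$ and the set $B$ from Lemma 7, applied to $\Gamma_0$. The union $C$ of the segments $[x_i,y_i]$ is a compact subset of the interior of $X$. Choose $\lambda\in(0,\gamma]$ so small that $C/(1-\lambda)$ also lies in the interior. For a sufficiently large integer $k$,
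$$B/k\subseteq\lambda X\qquad\text{and}\qquad C-B/k\subseteq(1-\lambda)X.$$

Divide each segment into $k$ equal parts. Since $u(y_i)>u(x_i)$, the utility strictly increases across at least one part. Replace $(x_i,y_i)$ by the endpoints of that part. The new pairs lie outside $\Gamma_0$ and have differences $d_i/k$, so they satisfy the hypotheses of Lemma 7, part 2. Hence statement 3 fails. ∎

Among continuous utilities, Theorem A can thus be enlarged only by allowing $h$ to have flat pieces.

### 4.4 An Algorithmic Perspective

The minimisers in Theorem 3 depend on the utility and its domain, but not on the MOMDP or the discount factor. They can be chosen once, before the environment is known. The condition $\operatorname{gap}_u(L^\varphi)\le\varepsilon$ is a system of linear inequalities in $\varphi$, possibly infinite:
$$\varphi\cdot(\nu-\mu)>0\quad\text{whenever}\quad u(m(\nu))>u(m(\mu))+\varepsilon .$$
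Once $\varphi$ is fixed, solving one single-objective MDP gives a policy with the minimax guarantee. On a box, the scalar reward in Lemma 1 can be taken to be the multilinear interpolation of the vertex scores.

These are worst-case statements, and a specialised method may do better on a particular MOMDP. To improve the guarantee over the whole class for a monotone utility, however, a method must output policies that use the history.

## 5. Related Work

### 5.1 Utility Functions in MOMDPs

The closest work is Rodriguez-Soto (2026), which extends Rodriguez-Soto et al. (2024). It proves Theorem A and exhibits particular utilities for which the optimal decisions at two states conflict. It credits an earlier example of this conflict to Perny and Weng (2010). Theorem 3 determines the worst-case size of the conflict, and Theorem 5 identifies all continuous utilities that avoid it.

Skalse and Abate (2023) show that a scalar Markov reward can reproduce the policy ordering of a multi-objective criterion only when that ordering is linear. Our lower bounds do not assume that the policy comes from a reward or from any ordering, and they apply to approximate optimality. Applying a non-linear function to each immediate reward is also an established construction, which Mertens et al. (2026) discuss as a criterion in its own right. Theorem 1 shows that a suitable such function is a minimax optimal surrogate for SER.

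### 5.2 Uniformly Optimal Policies

Several works characterise exact optimality in neighbouring models. Kozachinskiy (2023) proves that continuous trajectory payoffs that admit positional optimal strategies in all MDPs are multi-discounted. Marthe et al. (2023) characterise the continuous functionals of the return distribution that dynamic programming can optimise in finite horizon. Shakerinava et al. (2025) axiomatise lexicographic rewards. Benyamine et al. (2026) characterise uniform optimality under uncertainty about the transitions. None of these results gives the regret when exact optimality fails.

The device of placing different prefixes before one shared decision, used in Lemma 7, appears in both Kozachinskiy (2023) and Rodriguez-Soto (2026).

### 5.3 Decision Theory and Social Choice

Myerson (1981) derives utilitarianism from efficiency and the requirement that social choices commute with lotteries. Hammond (1988) derives an ordering and the independence axiom from consequentialist behaviour in all finite decision trees. Our use of chance and choice nodes follows this tradition, although our rules may depend on the entire tree and need only meet a guarantee. Chambers and Echenique (2025) relate approximate satisfaction of decision-theoretic axioms to the existence of a nearby exact representation, which is close in spirit to Theorem 3.

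Property (P) is the condition behind Fishburn's (1970) interval orders, and Lemma 5 is due to Debreu (1976). The steps contributed here are the passage from attainability to a convex relation, the treatment of randomisation in Lemma 4, and the use of least concavity to recover a scalar reward.

## 6. Conclusions and Future Work Directions

We have extended a sufficient condition for all-states optimality to an exact description of what Markov policies can guarantee for continuous monotone utilities. With unbounded rewards, the family in Theorem A determines the answer, since the unavoidable regret is twice the distance to it. With bounded rewards, scores on the extreme rewards take the place of linear weights. We close with three questions that these results leave open.

### 6.1 Finite Sizes and Discount Factors

The proof of Theorem 1 uses compactness. It gives no bound on the size of a hard MOMDP and no rate of convergence as $\gamma\to1$. We have also not determined the exact regret for bounded rewards at a fixed discount factor.

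### 6.2 Non-Monotone Utilities

On a polytope, Theorem 3 determines the limiting deterministic regret of every continuous utility. Example 4 shows that randomisation can lower it when the utility is not monotone. A formula for that case remains to be found.

### 6.3 Memory

Remembering the initial state removes the all-states regret entirely, while knowing the current time does not improve the guarantees of Theorems 1 and 2. It would be useful to know the best guarantee available with a fixed number of memory states.
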